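# Backward stable evaluation of the Jacobi polynomial preconditioner for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertolazzi and Frego precondition complex symmetric systems with a polynomial $s(M)$, of degree less than $n$, in a real positive definite matrix $M$. They bound the rounding error of its evaluation by a quantity linear in $n$. Here the same polynomial is evaluated by a new algorithm, with fewer than $7n$ matrix-vector products and no inner products. Let $\eta$ be the accuracy of one operation, and suppose that $\eta n^2$ is below an absolute constant. For the Jacobi polynomial and spectrum in $[0,1/2]$, the backward error is $O(\eta)$, independently of the degree and of the condition number. For spectrum in $[0,1]$ it is $O(\eta n)$. These orders are optimal in the error model used, and the original recurrence attains neither. The analysis covers arbitrary polynomial preconditioners and removes the logarithm from the known error bound for Clenshaw's recurrence. It also gives a solver for scaled complex symmetric systems with semidefinite real and imaginary parts. This solver reaches any backward error $\varepsilon$ above a constant multiple of $\eta$ with $O(\varepsilon^{-1/2})$ products.

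## 1. Introduction

The subject of this paper is the system $Ax=b$ with $A=B+iC$, where $B$ and $C$ are real, symmetric and positive semidefinite. The preconditioned MHSS method [1] reduces it to a sequence of real systems with matrix $M=B+C$. When $M$ is too large to factor, Bertolazzi and Frego [2] replace $M^{-1}$ by a Chebyshev or Jacobi polynomial $s(M)$ in the style of Saad [3], with degrees up to 1000. At such degrees the accuracy of the computed vector $s(M)v$ is a central question. The stability theorem of [2, Section 6] states that a three-term recurrence produces an error $e$ with

$$\|e\|_\infty\le \text{const}\cdot\delta\,N\,n, \tag{1}$$

where $N$ is the dimension and $\delta$ bounds the error of one step.

Two lines of work bear on this question. The first studies the limiting accuracy of iterative solvers. The Chebyshev method is forward stable but in general not backward stable [4], and its residual depends on the implementation [5]. Iterative refinement improves the accuracy of many solvers [6, 7, 8]. It does not apply directly to a preconditioner, because refinement against $Mw=v$ changes the polynomial.

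The second line studies the evaluation of a fixed polynomial $p$ of degree $n$ [9, 10, 11]. The best general bound known to me is that of Bakshi and Tang [11], who show that the scalar Clenshaw recurrence amplifies errors by $O(n^2\log n)\max|p|$. They also note that $n^2$ is unavoidable in general.

The purpose of this paper is to remove the growth with the degree. Let $\eta$ be the accuracy of one operation (Assumption 2.2), let $\eta n^2$ be below an absolute constant, and let the spectrum of $M$ lie in $[0,1/2]$. This last condition only requires halving the scaled system of [2]. For the Jacobi polynomial of [2], the vector $\hat w$ computed by Algorithm 3 satisfies

$$\big\|(M+n^{-2}I)\big(\hat w-s(M)v\big)\big\|_2\le \text{const}\cdot\eta\,\|s(M)v\|_2 , \tag{2}$$

with an absolute constant. The right-hand side is of the size of the error committed in one step of the recurrence. So for a fixed positive definite $M$, the linear growth in (1) is replaced by a bound independent of $n$. Moreover, (2) is a backward error bound, uniform in the condition number. The price is a factor of about 7 in the number of products.

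A change of algorithm is necessary. The error of the recurrence can grow linearly for every matrix. It can also grow quadratically, so that (1) does not hold in the generality stated in [2] (Proposition 3.2).

The same tools apply to the complex system. Dereziński, Nakatsukasa and Rebrova [12] reach backward error $\varepsilon$ for semidefinite systems with $O(\varepsilon^{-1/2})$ products in exact arithmetic, and they leave finite precision open. Chen et al. [13] show that this order is optimal. They also show that, for normal matrices with spectrum in a quadrant, products with $A$ alone lead to the order $\varepsilon^{-2/3}$. Using products with $M$ as well, Theorem 6.2 attains $O(\varepsilon^{-1/2})$ for the scaled matrices $B+iC$, normal or not. It does so in finite precision, down to $\varepsilon$ of order $\eta$.

Section 2 fixes the scaling and the arithmetic. Section 3 recalls the polynomials and examines their recurrence. Section 4 develops two building blocks. Section 5 proves the main theorem and the matching lower bounds. Section 6 treats the complex system, and Section 7 concludes.

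## 2. Scaling and arithmetic

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|p\|_\infty$ is the maximum of $|p|$ on $[0,1]$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only. For vectors, $O(t)$ denotes a vector of norm $\lesssim t$. The symbol $c_0$ denotes a sufficiently small positive absolute constant.

For definite $M$, the scaling of [2] replaces $A$ by $WAW$, where $W$ is diagonal and $W_{ii}=(\sum_j|M_{ij}|)^{-1/2}$. The matrix $|WMW|$ of absolute values is symmetric and similar to a stochastic matrix, so its norm is 1. The scaled system is regarded as the data.

**Assumption 2.1.** The matrix $M$ is real and symmetric, with spectrum in $[0,1]$ and largest eigenvalue $\lambda_{\max}$.

**Assumption 2.2.** For real coefficients and real or complex vectors, the combination $\alpha Mz+\sum_{i=1}^4\alpha_iz_i$ is computed with an error of norm at most

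$$\eta\Big(|\alpha|\,\|z\|+\sum_{i=1}^4|\alpha_i|\,\|z_i\|\Big).$$

This is the standard floating-point model [14, Chapter 3]. Suppose that $\||M|\|\le1$, that $M$ has at most $\nu$ nonzeros per row, and that there is no overflow or underflow. If $u$ is the unit roundoff and the coefficients are stored with relative error $u$, one can take $\eta=(\nu+6)u/(1-(\nu+6)u)$. All coefficients used below are independent of the matrix and of the vector, and are assumed to be precomputed.

## 3. Preconditioning with polynomials

Let $n\ge2$, and let $s$ be a real polynomial of degree less than $n$. Put

$$r(\lambda)=1-\lambda s(\lambda),\qquad \sigma=n^{-2},\qquad H=M+\sigma I,$$

$$K=\max_{0\le\lambda\le1}\big(1+n\sqrt\lambda\big)|r(\lambda)|,\qquad \Lambda=\min\big\{n,\ (1-\lambda_{\max})^{-1/2}\big\}.$$

Then $K\ge\|r\|_\infty\ge1$ and $\Lambda\ge1$.

Two classical inequalities are used [15]. Markov's inequality states that $\|p'\|_\infty\le2n^2\|p\|_\infty$ if $\deg p\le n$. Bernstein's inequality states that $\max|f'|\le k\max|f|$ for a trigonometric polynomial $f$ of degree $k$. Since $r(0)=1$, the first gives

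$$\|s\|_\infty\le 2n^2\|r\|_\infty,\qquad (\lambda+\sigma)|s(\lambda)|\le4\|r\|_\infty\quad(0\le\lambda\le 1). \tag{3}$$

### 3.1. Chebyshev polynomial preconditioner

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. For a fixed $\vartheta\in(0,1)$, the first preconditioner of [2] has

$$r(\lambda)=\vartheta\,T_n\Big(\frac{1+a-2\lambda}{1-a}\Big),$$

where $a\in(0,1)$ is determined by $r(0)=1$. Here $\|r\|_\infty=1$, so $K\le n+1$. Also $a\to0$ as $n\to\infty$.

### 3.2. Jacobi polynomial preconditioner

Write $P_k$ for the Legendre polynomial evaluated at $1-2\lambda$. The second preconditioner of [2] has $r=r_n$, where

$$r_n=\frac1{(n+1)^2}\sum_{k=0}^n(2k+1)P_k=\frac{P_n-P_{n+1}}{2(n+1)\lambda}. \tag{4}$$

The second equality is the Christoffel–Darboux formula. As $r_n$ is an orthogonal polynomial for the weight $\lambda$, its zeros lie in $(0,1)$ [16].

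**Lemma 3.1.** *The Jacobi preconditioner has $K\le2$, and $(\lambda+\sigma)s(\lambda)\ge1/4$ on $[0,1]$.*

*Proof.* The first form in (4) gives $|r|\le1$. Let $1-2\lambda=\cos\theta$. Laplace's formula reads $P_k=\pi^{-1}\int_0^\pi z^k\,dt$, with $z=\cos\theta+i\sin\theta\cos t$. Since $|z|\le1$ and $|1-z|\le2\sqrt\lambda$, the second form in (4) gives $\sqrt\lambda\,|r|\le1/(n+1)$. Hence $K\le2$.

If $\lambda\ge2/(n+1)^2$, it follows that $\lambda s\ge1-2^{-1/2}>1/4$.

Now let $\lambda<2/(n+1)^2$. By (4), $s(0)=n(n+2)/2$, so $\lambda s(0)<1$. The zeros $\lambda_i$ of $r$ satisfy $\sum 1/\lambda_i=s(0)$. Therefore

$$r(\lambda)=\prod_i(1-\lambda/\lambda_i)\le e^{-\lambda s(0)}\le1-\lambda s(0)/2,$$

and $s(\lambda)\ge s(0)/2\ge1/(4\sigma)$. ∎

### 3.3. Error growth in the three-term recurrence

In the Jacobi case, the recurrence of [2] computes $w_n=s(M)v$ from $w_0=0$ by

$$w_{k+1}=(1+\beta_k)w_k-\beta_kw_{k-1}+\omega_k(v-Mw_k), \tag{5}$$

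$$\omega_k=\frac{2(k+1)(2k+3)}{(k+2)^2},\qquad \beta_k=\frac{m_{k-1}}{m_k}<1,\qquad m_k=\frac{(k+1)^2(k+2)^2}{2k+3}.$$

An error $\varrho_k$ committed in $w_k$ contributes $G_{n,k}(M)\varrho_k$ to $w_n$. Here $f_j=G_{j,k}(\lambda)$ solves

$$f_{j+1}=(1+\beta_j-\omega_j\lambda)f_j-\beta_jf_{j-1},\qquad f_{k-1}=0,\quad f_k=1 .$$

Put $\Gamma_n(\lambda)=\sum_{k=3}^n|G_{n,k}(\lambda)|$. For $N=1$ and $M=\lambda$, local errors bounded by $\delta$ can produce the error $\delta\,\Gamma_n(\lambda)$.

**Proposition 3.2.** *Let $n\ge6$. Then $\Gamma_n(0)\gtrsim n^2$ and $\Gamma_n(1)\gtrsim n^2$. Moreover $\Gamma_{n-1}(\lambda)+\Gamma_n(\lambda)\gtrsim n$ for every $\lambda\in[0,1]$.*

*Proof.* The sequence $r_j(\lambda)$ satisfies the same recurrence as $f_j$. Hence $m_j(f_{j+1}r_j-f_jr_{j+1})$ does not depend on $j$. If no $r_j$ vanishes at $\lambda$, summation gives

$$G_{n,k}=r_n\,r_{k-1}\,m_{k-1}\sum_{j=k-1}^{n-1}\frac1{m_j\,r_j\,r_{j+1}} .$$

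By (4), $r_j(0)=1$ and $r_j(1)=(-1)^j/(j+1)$. In both cases the terms of the sum have one sign. For $k\ge n/2$, all the $m_j$ that occur are comparable, and so are all the $|r_j|$. Thus $|G_{n,k}|\gtrsim n-k+1$, which proves the first claim.

For $n/2\le k<n$, the matrix that maps $(f_k,f_{k-1})$ to $(f_n,f_{n-1})$ is

$$\begin{pmatrix}G_{n,k}&-\beta_kG_{n,k+1}\\ G_{n-1,k}&-\beta_kG_{n-1,k+1}\end{pmatrix}.$$

Its determinant is $\beta_k\cdots\beta_{n-1}=m_{k-1}/m_{n-1}\gtrsim1$. So one of the four values of $G$ has modulus $\gtrsim1$. Summing over $k$ proves the second claim. ∎

**Remark 3.3.** The matrix $M=(1)$ satisfies the hypotheses of [2] and violates (1). By continuity at $\lambda=0$, no constant independent of $M$ works for spectra in $(0,1/2]$ either. The proof in [2] infers a bound on a joint spectral radius from bounds on individual spectral radii, and this inference is not valid.

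Since $\omega_k\ge1$, Assumption 2.2 allows local errors of size $\eta\|v\|$ in (5). Taking $M=(1/2)$ shows that (5) cannot satisfy (2) in this model. Taking $M=(1)$ shows that it can lose a factor $n^2$.

## 4. Evaluation of polynomials

### 4.1. Clenshaw's recurrence

Let $p(\lambda)=\sum_{k=0}^n\gamma_kT_k(1-2\lambda)$ be a real polynomial. The following algorithm [9] uses $\deg p$ products.

> **Algorithm 1.** $\mathrm{Clenshaw}(p,v)$
> 1. Set $y_{n+1}=y_{n+2}=0$.
> 2. For $k=n,\dots,1$, set $y_k=\gamma_kv+2y_{k+1}-4My_{k+1}-y_{k+2}$.
> 3. Return $y_0=\gamma_0v+y_1-2My_1-y_2$.

Write $p[\lambda,\mu]=(p(\lambda)-p(\mu))/(\lambda-\mu)$, and define $D_p\ge0$ by

$$D_p(\lambda)^2=\frac2\pi\int_0^{\pi/2}p[\lambda,\sin^2\psi]^2\,d\psi .$$

As in [11], the error is controlled by the size of the iterates. The new step is to estimate all iterates together by Parseval's identity.

**Lemma 4.1.** *If $\deg p\le n$ and $14\eta n^2\le1$, the error of Algorithm 1 is at most*

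$$2\eta\|p(M)v\|+11\eta\sqrt n\,\|D_p(M)v\|.$$

*Proof.* Let $y_k$ be the exact iterates, $\hat y_k$ the computed ones, and $\xi_k$ the error of step $k$. Put $\Xi=\sum_k\|\xi_k\|$ and $Y=I-2M$. The error $\xi_k$ acts as a perturbation of $\gamma_kv$, so

$$\hat y_0-y_0=\sum_{k\ge0}T_k(Y)\xi_k,\qquad \hat y_k-y_k=\sum_{j\ge k}U_{j-k}(Y)\xi_j\quad(k\ge1).$$

Since $\|T_k(Y)\|\le1$ and $\|U_k(Y)\|\le k+1$, the final error is at most $\Xi$, and $\sum_{k\ge1}\|\hat y_k-y_k\|\le n^2\Xi$.

The exact recurrence gives $\sum_k\|\gamma_kv\|\le\|y_0\|+4\sum_{k\ge1}\|y_k\|$. Assumption 2.2 gives $\|\xi_k\|\le\eta(\|\gamma_kv\|+6\|\hat y_{k+1}\|+\|\hat y_{k+2}\|)$. Summing and absorbing the term $7\eta n^2\Xi$, we get

$$\Xi\le2\eta\|y_0\|+22\eta\sum_{k=1}^n\|y_k\|. \tag{6}$$

For $k\ge1$ we have $y_k=Q_k(M)v$, where $Q_k(\lambda)=\sum_{j\ge k}\gamma_jU_{j-k}(1-2\lambda)$. The generating functions of $T_j$ and $U_j$ give

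$$\frac{T_j(x)-T_j(y)}{x-y}=U_{j-1}(x)+2\sum_{l=1}^{j-1}U_{j-1-l}(x)T_l(y).$$

Consequently

$$p[\lambda,\sin^2\psi]=-2Q_1(\lambda)-4\sum_{l\ge1}Q_{l+1}(\lambda)\cos2l\psi .$$

Parseval's identity yields $\sum_{k\ge1}Q_k^2\le D_p^2/4$. By the spectral theorem and the Cauchy–Schwarz inequality, $\sum_{k\ge1}\|y_k\|\le\frac12\sqrt n\,\|D_p(M)v\|$. Insert this in (6). ∎

**Lemma 4.2.** *Let $\eta n^2\le c_0$. The error of $\mathrm{Clenshaw}(p,v)$ is*

*(a) at most $38\,\eta n^2\|p\|_\infty\|v\|$, if $\deg p\le n$;*

*(b) $O(\eta n^2\|r\|_\infty\|H^{-1}v\|)$, if $p=s$;*

*(c) $O(\eta K\Lambda\|v\|)$, if $p=\lambda r$.*

*Proof.* Write $\lambda=\sin^2\varphi$ and $\mu=\sin^2\psi$, with $\varphi,\psi\in[0,\pi/2]$. Then $\lambda-\mu=\sin(\varphi-\psi)\sin(\varphi+\psi)$.

(a) Since $\sin(\varphi+\psi)\ge|\sin(\varphi-\psi)|\ge\frac2\pi|\varphi-\psi|$, Markov's inequality gives

$$|p[\lambda,\mu]|\le2\|p\|_\infty\min\Big\{n^2,\ \frac{\pi^2}{4(\varphi-\psi)^2}\Big\}.$$

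The square of the minimum has integral $4\pi n^3/3$ over the real line. Hence

$$D_p(\lambda)^2\le\tfrac{32}3\,n^3\|p\|_\infty^2. \tag{7}$$

Now apply Lemma 4.1, using $11\sqrt{32/3}<36$.

(b) From $r=1-\lambda s$ we obtain $\lambda\,s[\lambda,\mu]=r[0,\mu]-r[\lambda,\mu]$. So (7) gives $\lambda D_s(\lambda)\lesssim n^{3/2}\|r\|_\infty$. By (3) and (7), the same bound holds for $\sigma D_s(\lambda)$. Therefore $\|D_s(M)v\|\lesssim n^{3/2}\|r\|_\infty\|H^{-1}v\|$. Apply Lemma 4.1 and (3).

(c) Here $\deg p\le n+1$ and $\|p\|_\infty\le K/n$. So (7) gives $D_p\lesssim Kn^{1/2}$.

For a second bound, put $f(\varphi)=\sin\varphi\;r(\sin^2\varphi)$. This is a trigonometric polynomial of degree at most $2n+1$ with $|f|\le K/n$. Bernstein's inequality gives $|f'|\le3K$. Since $p(\lambda)=\sin\varphi\,f(\varphi)$,

$$p[\lambda,\mu]=\frac{f(\psi)}{\sin\varphi+\sin\psi}+\frac{\sin\varphi}{\sin(\varphi+\psi)}\cdot\frac{f(\varphi)-f(\psi)}{\sin(\varphi-\psi)} .$$

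The first term has modulus at most $|r(\mu)|$. In the second, $\sin(\varphi+\psi)\ge\sin\varphi\cos\varphi$. Thus

$$|p[\lambda,\mu]|\lesssim\frac K{1+n\sin\psi}+\frac1{\cos\varphi}\cdot\frac K{1+n|\varphi-\psi|} .$$

Integration gives $D_p(\lambda)\lesssim Kn^{-1/2}(1-\lambda)^{-1/2}$. The two bounds together give $\|D_p(M)\|\lesssim Kn^{-1/2}\Lambda$. Apply Lemma 4.1 with degree $n+1$. ∎

Part (a) removes the logarithm from the bound of [11], and it holds for matrix arguments.

### 4.2. Refinement with decreasing degrees

Let $2^J$ be the largest power of two not exceeding $n$. For $j=0,\dots,J$, put $k_j=2^{J-j}$ and $\tau_j=k_j^{-2}$. Consider the Fejér polynomials

$$R_j(\sin^2\varphi)=\Big(\frac{\sin k_j\varphi}{k_j\sin\varphi}\Big)^2,\qquad S_j(\lambda)=\frac{1-R_j(\lambda)}\lambda .$$

The degree of $R_j$ is $k_j-1$, and $R_J=1$. On $[0,1]$,

$$0\le R_j\le1,\qquad \lambda R_j\le\tau_j. \tag{8}$$

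The next algorithm is iterative refinement [6] in which the degree is halved at each stage, so that each stage damps the rounding error of the preceding one. Accumulating corrections apart from the main iterate is a known device [8, 17].

> **Algorithm 2.** $\mathrm{Cascade}_n(v)$
> 1. Set $\rho_0=v$.
> 2. For $j=0,\dots,J-1$, set $d_j=\mathrm{Clenshaw}(S_j,\rho_j)$ and $\rho_{j+1}=\rho_j-Md_j$.
> 3. Return $x=d_0+(d_1+(\cdots+d_{J-1}))$, summed in the order shown.

It uses $\sum_{j<J}(k_j-1)\le2n-3$ products and stores $O(\log n)$ vectors.

**Lemma 4.3.** *Let $\eta n^2\le c_0$, $X=\|H^{-1}v\|$ and $R=R_0R_1\cdots R_J$. The computed output of Algorithm 2 satisfies*

$$\|x\|\lesssim X,\qquad v-Mx=R(M)v+O(\eta X),\qquad \|v-Mx\|\lesssim\sigma X .$$

*Proof.* All symbols denote computed vectors. Put $a_j=\|(M+\tau_jI)^{-1}\rho_j\|$. Then $\|\rho_j\|\le2a_j$. Since $\sigma\le\tau_0<4\sigma$, also $a_0\le X$.

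Apply (3) and Lemma 4.2(b) with $k_j$ in place of $n$. They give

$$d_j=S_j(M)\rho_j+\zeta_j,\qquad\|\zeta_j\|\lesssim\eta a_j/\tau_j,\qquad\|d_j\|\le5a_j .$$

The error $\xi_j$ in the update of the residual has norm at most $7\eta a_j$, and

$$\rho_{j+1}=R_j(M)\rho_j-M\zeta_j+\xi_j. \tag{9}$$

By (8), $\|R_j(M)\rho_j\|\le2\tau_ja_j$. Since $\tau_{j+1}=4\tau_j$,

$$a_{j+1}\le\tfrac12a_j+\|\zeta_j\|+\|\xi_j\|/\tau_{j+1}\le\big(\tfrac12+O(\eta n^2)\big)a_j\le\tfrac34a_j .$$

Thus $a_j\le(3/4)^jX$. By backward induction, the computed partial sum $d_j+(d_{j+1}+\cdots)$ has norm at most $25(3/4)^jX$. Hence $\|x\|\lesssim X$ and $x=\sum_jd_j+O(\eta X)$. Summing the residual updates now gives $v-Mx=\rho_J+O(\eta X)$.

Unrolling (9), we find

$$\rho_J=R(M)v+\sum_{j<J}(R_{j+1}\cdots R_J)(M)\,(\xi_j-M\zeta_j).$$

By (8), the $j$th term has norm at most $\|\xi_j\|+\tau_{j+1}\|\zeta_j\|\lesssim\eta a_j$. The sum is therefore $O(\eta X)$.

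Finally, (8) gives $\|R(M)v\|\le(\tau_0+\sigma)X\le5\sigma X$, and $\eta\le\sigma$. ∎

**Remark 4.4.** Algorithm 2 is itself a polynomial preconditioner, with polynomial $S=(1-R)/\lambda$. Lemma 4.3 says that $M(x-S(M)v)=O(\eta X)$ for any spectrum in $[0,1]$. When the polynomial may be chosen freely, this is the cheaper option.

## 5. Numerical stability

The vector $w=s(M)v$ solves $Mw=v-r(M)v$. An approximation can be refined against this equation without changing the polynomial, provided that $r(M)v$ is known accurately.

To obtain $r(M)v$, split $v=Mx+\rho$ with $\rho$ small. Then $r(M)v=(\lambda r)(M)x+r(M)\rho$. The first term involves a small polynomial, and the second involves a small vector.

> **Algorithm 3.** Application of $s(M)$ to $v$
> 1. $\tilde w=\mathrm{Clenshaw}(s,v)$.
> 2. $x=\mathrm{Cascade}_n(v)$ and $\rho=v-Mx$.
> 3. $t=\mathrm{Clenshaw}(\lambda r,x)+\mathrm{Clenshaw}(r,\rho)$.
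> 4. $g=v-t-M\tilde w$.
> 5. Return $\hat w=\tilde w+\mathrm{Cascade}_n(g)$.

In exact arithmetic $t=r(M)v$ and $g=0$, so the output is exactly $s(M)v$. The number of products is at most $7n-4$. The algorithm uses no inner products and does not need to know $\lambda_{\max}$.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, with $n\ge2$ and $\eta n^2\le c_0$. For every real polynomial $s$ of degree less than $n$ and every vector $v$, the output of Algorithm 3 satisfies*

$$\big\|H\big(\hat w-s(M)v\big)\big\|\lesssim\eta\,K\Lambda\,\|H^{-1}v\| .$$

*Proof.* Put $w=s(M)v$ and $X=\|H^{-1}v\|$. Then $\|v\|\le2X$, and $\|w\|\le4KX$ by (3).

*Step 1.* By Lemma 4.2(b), the error $e_0=\tilde w-w$ satisfies

$$\|e_0\|\lesssim\eta n^2KX. \tag{10}$$

In particular $\|\tilde w\|\lesssim KX$.

*Step 2.* By Lemma 4.3 and Assumption 2.2,

$$\|x\|\lesssim X,\qquad\|\rho\|\lesssim\sigma X,\qquad Mx+\rho=v+O(\eta X).$$

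*Step 3.* By Lemma 4.2(c), the first term of $t$ has error $O(\eta K\Lambda X)$. By Lemma 4.2(a), the second has error $O(\eta n^2K\sigma X)=O(\eta KX)$. Since $\eta\Lambda\le1$, both computed terms have norm $\lesssim KX$, and their addition contributes $O(\eta KX)$. Hence $\|t\|\lesssim KX$ and

$$t=r(M)(Mx+\rho)+O(\eta K\Lambda X)=r(M)v+O(\eta K\Lambda X).$$

*Step 4.* The rounding error in forming $g$ is $O(\eta KX)$. Since $v-r(M)v=Mw$,

$$g=-Me_0+O(\eta K\Lambda X). \tag{11}$$

Together with (10), this gives $\|H^{-1}g\|\lesssim\eta n^2K\Lambda X$.

*Step 5.* Let $d$ be the computed $\mathrm{Cascade}_n(g)$. Lemma 4.3 gives

$$\|d\|\lesssim\eta n^2K\Lambda X,\qquad \|g-Md\|\lesssim\sigma\|H^{-1}g\|\lesssim\eta K\Lambda X .$$

By (11), $M(e_0+d)=O(\eta K\Lambda X)$. By (10), the same bound holds for $\sigma(e_0+d)$. So it holds for $H(e_0+d)$.

The last addition has an error of norm at most $\eta(\|\tilde w\|+\|d\|)\lesssim\eta K\Lambda X$. Since $\|H\|\le2$, the theorem follows. ∎

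**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, let $s$ be the Jacobi preconditioner and $w=s(M)v$. Then*

$$\|H(\hat w-w)\|\lesssim\eta\Lambda\|w\|,\qquad \hat w=s(M)(v+\Delta v)\quad\text{with}\quad\|\Delta v\|\lesssim\eta\Lambda\|w\| .$$

*If $\lambda_{\max}\le1/2$, then (2) holds, and $\big(s(M)^{-1}+E\big)\hat w=v$ for a matrix $E$ with $\|E\|\lesssim\eta$.*

*Proof.* Lemma 3.1 gives $K\le2$ and $\|H^{-1}v\|\le4\|w\|$, hence the first bound. It also shows that $\Delta v=s(M)^{-1}(\hat w-w)$ has norm at most $4\|H(\hat w-w)\|$.

If $\lambda_{\max}\le1/2$, then $\Lambda\le\sqrt2$ and $\|\hat w-w\|\lesssim\eta n^2\|w\|$. So $\|\hat w\|\ge\|w\|/2$. For $v\ne0$, take $E=-\Delta v\,\hat w^*/\|\hat w\|^2$. ∎

**Remark 5.3.** The bound $1/2$ can be replaced by any fixed number below 1, at the cost of the constant. Theorem 5.1 then gives a bound independent of the degree for every family with bounded $K$. One example is the fourth-kind Chebyshev smoother [18], for which $r(\sin^2\varphi)=\sin((2n+1)\varphi)/((2n+1)\sin\varphi)$ and $K\le3/2$.

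For the two families of [2], Theorem 5.1 gives the following orders for the factor $K\Lambda$.

| Polynomial | Spectrum in $[0,1/2]$ | Spectrum in $[0,1]$ |
|---|---|---|
| Jacobi | $1$ | $n$ |
| Chebyshev, $\vartheta$ fixed | $n$ | $n^2$ |

None of these can be improved, whatever the number of products.

**Proposition 5.4.** *Fix $s$ and $\ell\in\{1/2,1\}$. Consider a deterministic algorithm that accesses $M$ only through the operations of Assumption 2.2. Suppose that it guarantees*

$$\|H(\hat w-s(M)v)\|\le\Phi\,\eta\,\|H^{-1}v\|$$

*for all sufficiently small $\eta$ and all $M$ with spectrum in $[0,\ell]$. Then*

$$\Phi\ge\tfrac12\max_{0\le\lambda\le\ell}(\lambda+\sigma)^2|s'(\lambda)| .$$

*For large $n$, the right-hand side is at least of the order given in the table.*

*Proof.* Take $N=1$, $v=1$ and $\lambda,\mu\in[0,\ell]$ with $|\lambda-\mu|=\eta$. An exact run with $M=\mu$ is an admissible run with $M=\lambda$. The same output must serve both, so

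$$|s(\lambda)-s(\mu)|\le\Phi\eta\big((\lambda+\sigma)^{-2}+(\mu+\sigma)^{-2}\big).$$

Letting $\eta\to0$ proves the inequality.

To evaluate it, use $\lambda^2s'=r-1-\lambda r'=2r-1-(\lambda r)'$. In the Jacobi case, (4) gives $(\lambda r)'(1)=(-1)^n(n+1)$, so $|s'(1)|\ge n-1$. Also $s(1/4)-s(1/2)\to2$ as $n\to\infty$, so $|s'|\gtrsim1$ somewhere in $[1/4,1/2]$.

In the Chebyshev case, $|r'(1)|\ge2\vartheta n^2$. Moreover $|r'|\ge2\vartheta n$ at each zero of $r$, and for large $n$ there is a zero in $[1/4,1/2]$. ∎

## 6. Iterative solution of the complex linear system

Let $A=B+iC$ with $B$ and $C$ semidefinite, and let $M=B+C$ satisfy Assumptions 2.1 and 2.2. For $0<\tau\le1$, define

$$b'=(1-i)b,\qquad H_\tau=M+\tau I,\qquad A_\tau=(1-i)A+\tau I=H_\tau+i(C-B),\qquad |z|_\tau=\|H_\tau^{-1/2}z\| .$$

In this section we assume in addition that $b'$ is computed with relative error $O(\eta)$, and that $f-A_\tau z$ is computed with error $O(\eta(\|f\|+\|z\|))$. In floating-point arithmetic this holds after enlarging $\eta$ by a factor that depends only on the number of nonzeros per row of $A$.

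Since $-M\preceq C-B\preceq M$, we have $A_\tau=H_\tau^{1/2}(I+iZ)H_\tau^{1/2}$, where $Z$ is real symmetric and $\|Z\|\le1$. This and the definitions give

$$\frac{\|z\|}{\sqrt2}\le|z|_\tau\le\frac{\|z\|}{\sqrt\tau},\qquad \|z\|\le\frac{|A_\tau z|_\tau}{\sqrt\tau},\qquad |z|_{4\tau}\le|z|_\tau\le2|z|_{4\tau}\quad(4\tau\le1). \tag{12}$$

The inner solver is the MHSS iteration of [1, 2] applied to $A_\tau$, with Algorithm 2 in place of the real solves.

**Lemma 6.1.** *Let $\eta\le c_0\tau$. There is a procedure $d=\mathrm{Solve}_\tau(f)$, using $O(\tau^{-1/2})$ products with $M$ and 24 products with $A$, whose computed output satisfies*

$$|f-A_\tau d|_\tau\le|f|_\tau/100,\qquad\|d\|\le2\tau^{-1/2}|f|_\tau .$$

*Proof.* Algorithm 2 uses at most three of the four terms $\alpha_iz_i$ of Assumption 2.2. It can therefore be applied to the matrix $H_\tau/2$ with the same $\eta$. Apply it to a vector $\rho$ with $n=\lceil c_1\tau^{-1/2}\rceil$, and let $h$ be half the output. Lemma 4.3 and (12) give

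$$|\rho-H_\tau h|_\tau\lesssim n^{-2}\tau^{-1/2}\|H_\tau^{-1}\rho\|\le c_1^{-2}|\rho|_\tau .$$

Fix the absolute constant $c_1$ so large that the left-hand side is at most $|\rho|_\tau/20$. The condition of Lemma 4.3 on $\eta n^2$ then holds if $\eta/\tau$ is small enough.

Start from $d=0$ and repeat the following step 24 times: compute $\rho=f-A_\tau d$, compute $h$, and replace $d$ by $d+h/2$. We have

$$\rho-\tfrac12A_\tau h=\big(I-\tfrac12A_\tau H_\tau^{-1}\big)\rho+\tfrac12A_\tau H_\tau^{-1}(\rho-H_\tau h).$$

In the norm $|\cdot|_\tau$, the two matrices on the right have norms $\|I\mp iZ\|/2\le2^{-1/2}$. Hence $|\rho-\frac12A_\tau h|_\tau\le\frac34|\rho|_\tau$.

Let $\delta_k$ be the value of $|f-A_\tau d|_\tau$ after $k$ steps. By (12), $\|d\|\le\tau^{-1/2}(|f|_\tau+\delta_k)$ and $\|h\|\lesssim\tau^{-1/2}|\rho|_\tau$. So the rounding errors in the residual and in the update contribute $O(\eta/\tau)(|f|_\tau+\delta_k)$ to $\delta_{k+1}$. For small $c_0$,

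$$\delta_{k+1}\le0.8\,\delta_k+10^{-3}|f|_\tau .$$

Since $0.8^{24}<0.005$, we get $\delta_{24}\le|f|_\tau/100$. The bound on $\|d\|$ follows. ∎

Given $0<\varepsilon\le1$, let $J$ now be the smallest integer with $4^{-J}\le\varepsilon/2$, and put $\tau_j=4^{j-J}$. Shifting in order to control the backward error is used in [12]. A single shift there costs a logarithmic factor, which the two sweeps below avoid.

> **Algorithm 4.** Solution of $Ax=b$
> 1. Set $x=0$. For $j=J,\dots,0$, replace $x$ by $x+\mathrm{Solve}_{\tau_j}(b'-A_{\tau_j}x)$.
> 2. Set $\rho_0=b'-A_{\tau_0}x$. For $j=1,\dots,J$, set $d_j=\mathrm{Solve}_{\tau_j}(\rho_{j-1})$ and $\rho_j=\rho_{j-1}-A_{\tau_j}d_j$.
> 3. Return $\hat x=x+(d_1+(\cdots+d_J))$.

**Theorem 6.2.** *Under the assumptions of this section, let $b\ne0$, $0<\varepsilon\le1$ and $\eta\le c_0\varepsilon$. The computed output of Algorithm 4 satisfies $(A+E)\hat x=b$ for a matrix $E$ with $\|E\|\le\varepsilon$. The algorithm uses $O(\varepsilon^{-1/2})$ products with $M$, $O(\log(2/\varepsilon))$ products with $A$, and no inner products.*

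*Proof.* The cost follows from Lemma 6.1 by summing a geometric series.

Put $x_*=A_{\tau_0}^{-1}b'$ and $X=\|x_*\|$. Then $\|b'\|\le3X$. For $\tau\ge\tau_0$ and $y=A_\tau^{-1}b'$, we have $x_*=y+(\tau-\tau_0)A_{\tau_0}^{-1}y$. The Hermitian part of $A_{\tau_0}^{-1}$ is positive definite, so

$$\|A_\tau^{-1}b'\|\le X. \tag{13}$$

*First sweep.* We claim that after the stage with shift $\tau$,

$$|b'-A_\tau x|_\tau\le\sqrt\tau\,X/25. \tag{14}$$

By (12) and (13), this implies $\|x\|\le1.04X$.

Before the first stage, $\tau=1$ and the residual is $b'$, with $|b'|_1\le3X$. Before a later stage, (14) holds for $4\tau$, and (12) gives

$$|b'-A_\tau x|_\tau\le2|b'-A_{4\tau}x|_{4\tau}+3\sqrt\tau\,\|x\|\le3.28\sqrt\tau\,X .$$

In both cases the correction has norm $\lesssim X$, so the residual and the update have rounding errors $O(\eta X)$. By Lemma 6.1, after the stage the left-hand side of (14) is at most $(0.0328+O(\eta/\tau))\sqrt\tau X$. This proves the claim.

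*Second sweep.* By (14), $|\rho_0|_{\tau_0}\le\sqrt{\tau_0}X/20$. The rounding error $\xi_j$ in forming $\rho_j$ satisfies $\|\xi_j\|\lesssim\eta\tau_j^{-1/2}|\rho_{j-1}|_{\tau_j}$. Lemma 6.1 and (12) give

$$|\rho_j|_{\tau_j}\le\big(0.01+O(\eta/\tau_j)\big)|\rho_{j-1}|_{\tau_j}\le\tfrac1{16}|\rho_{j-1}|_{\tau_{j-1}} .$$

It follows that

$$\|d_j\|\le32^{1-j}X/20,\qquad\sum_j\|\xi_j\|\lesssim\eta X,\qquad\|\rho_J\|\le\sqrt2\cdot16^{-J}\sqrt{\tau_0}\,X/20\le\tau_0X/20 .$$

The partial sums in step 3 decay geometrically, so the error of that step is $O(\eta X)$. Adding the residual updates, we obtain

$$b'-A_{\tau_0}\hat x=\rho_J+\sum_{j=1}^J(\tau_j-\tau_0)d_j+O(\eta X).$$

Here $\sum_j\tau_j\|d_j\|\le\frac8{35}\tau_0X$. Since $\tau_0>\varepsilon/8$, for small $c_0$ we get $\|b'-A_{\tau_0}\hat x\|\le\tau_0X/2$.

As $\|A_{\tau_0}^{-1}\|\le1/\tau_0$, this gives $\|\hat x-x_*\|\le X/2$, and so $\|\hat x\|\ge X/2$. Therefore

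$$\sqrt2\,\|b-A\hat x\|\le\tau_0X/2+\tau_0\|\hat x\|\le2\tau_0\|\hat x\|\le\varepsilon\|\hat x\| .$$

Take $E=(b-A\hat x)\hat x^*/\|\hat x\|^2$. ∎

The perturbation $E$ is normwise and need not be symmetric. Since $\|M\|\le\sqrt2\,\|A\|$, the relative backward error is $O(\varepsilon)$ whenever the scaling makes $\|M\|$ of order one.

## 7. Conclusions

The Jacobi preconditioner of [2] can be applied with a backward error that depends neither on the degree nor on the condition number, provided that the spectrum lies in $[0,1/2]$ and $\eta n^2$ is small. In the model of Assumption 2.2, no algorithm achieves this for the Chebyshev preconditioner, or for the Jacobi preconditioner on all of $[0,1]$. In those cases Algorithm 3 attains the best possible growth. Combined with MHSS, the same building blocks solve the scaled complex system to a backward error of order $\eta$ with $O(\eta^{-1/2})$ products.

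All bounds are worst-case bounds, and the lower bounds refer to the error model rather than to a particular rounding rule. The constants and the factor 7 in the cost have not been optimized, and no numerical tests are reported.
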